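# Private Alone, Robust Alone: A Worst-Case Square-Root Law for Combining Defenses at a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) relies on differential privacy (DP) against data reconstruction and on robust aggregation against poisoning. Recent experiments suggest that these defenses conflict when clients poison the training in order to reconstruct their peers' data. We determine, up to logarithmic factors, how large this conflict can be. The setting has a trusted server, i.i.d. honest clients, and $f\ge1$ attackers who submit arbitrary records without seeing the honest ones.

Suppose that an estimation task in a metric space can be solved by $m$ clients under $(1,\frac1{10m})$-DP, and separately by $m$ clients under a constant fraction of attackers. We show that $\widetilde O(m\sqrt f+f)$ clients achieve both guarantees at once, for constant $\varepsilon$, with three times the error and no dependence on the dimension. The construction is generic but not computationally efficient. It also answers a question of Ben-David, Bie, Kamath, and Lechner on private distribution learning under additive contamination, in the usual regime of small $\delta$.

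Conversely, we construct very high-dimensional tasks on which the factor $\sqrt f$ is necessary. With $n\ge m$ clients below this threshold, every robust protocol lets attackers who know the population distribution recover $\widetilde\Omega(fm^2/n^2)$ honest records exactly from the final model.

## 1. Introduction

In federated learning (FL), a server builds one model from the data of many clients [1]. The clients face two well-known threats. What they share can be inverted to recover their data [2], and what others share can corrupt the model [3]. Differential privacy (DP) addresses the first threat, and Byzantine-robust aggregation addresses the second.

Yue, Jin, Wong, and Dai [4] studied an adversary that poses both threats. Their *maliciously curious client* poisons the training in order to reconstruct the data of its peers. In their experiments, robust aggregation often made reconstruction easier, and adding DP noise did not reliably repair the damage. They called for training methods that handle both risks.

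Experiments with particular defenses cannot tell whether the conflict is inherent. This leaves a basic question. *If a task has a private solution and a robust solution, must it have a solution that is both, and how many more clients does that solution need?*

The known general conversions do not settle this question. A private algorithm for $m$ clients tolerates $f$ attackers when it is run on a random subset of about $mf$ clients, so this approach cannot handle a constant fraction of attackers. A robust algorithm can be made private, but at a cost that grows with the dimension [5], [6].

We show that the worst-case answer is a factor of $\sqrt f$. Throughout, the server is trusted, honest clients are drawn independently from one population, and attackers control only their own records. Our contributions are the following.

- **A generic defense.** For any task whose error is measured by a metric, we combine a private algorithm and a robust algorithm, each using $m$ clients, into one $(\varepsilon,\delta)$-DP robust algorithm. The leading cost is $O(m\sqrt{f/\varepsilon})$ clients, and the error grows by a factor of three (Theorem 1). For a bounded loss with a known target risk, the private algorithm alone suffices (Theorem 2). Neither construction runs in polynomial time.
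- **An attack on every robust protocol.** We construct tasks that are easy under either requirement alone, but on which robustness forces the exact disclosure of honest records to attackers who know the population (Theorem 3). When $n=m$ and a constant fraction of the clients attack, $\Omega(n/\log^3 n)$ records are disclosed.
- **A matching lower bound.** For polynomially small $\delta$, the term $m\sqrt{f/\varepsilon}$ is optimal in the worst case, up to a factor of $\log^{3/2}n$ (Theorem 4).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 presents the threat model and the defense. Section 5 presents the attack, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1 Privacy Leakage Through Poisoning

Tramèr et al. [7] showed that poisoned examples amplify inference attacks on other examples. Yue et al. [4] combined poisoning with gradient inversion and evaluated the attack against standard defenses. Both studies concern specific training procedures. Brown et al. [8] exhibited tasks on which every accurate learner memorizes its data. On our tasks, accuracy requires no memorization, and the leakage becomes unavoidable only under poisoning.

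### 2.2 Joint Guarantees for Specific Tasks

Under local DP, privacy and robustness are known to interact badly [9], [10]. With a trusted server or secret correlated noise, joint guarantees are available for mean estimation and for several classes of optimization problems [11]–[13]. These analyses use the structure of the task. Our upper bounds use only a metric or a bounded loss, and our lower bounds hold even with a trusted server.

### 2.3 General Conversions and Proof Techniques

Group privacy makes private algorithms robust to a limited number of corruptions [14], [15]. Hopkins et al. [5] and Asi et al. [6] convert robust estimators into private ones in finite dimension. Private classifiers can be made agnostic [16], and list globally stable density estimators can be made private and agnostic [17]. The general passage from privacy to replicability squares the sample size before any attacker is considered [18].

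The closest work is that of Ben-David et al. [19]. They make any distribution learner robust to additive contamination by running it on subsets of the data and selecting among the results. Their reduction is not private, and they ask whether approximate DP can be preserved. Corollary 1 answers this question.

Our defense follows their pattern of proposing and then validating. It selects with an exponential mechanism [20] that has an abort outcome, as in sparse selection [21]. Scoring by worst-case deletions is related to [22], [23]. The new ingredients are to apply the deletions to the *output density* of a subsampled private algorithm, and to show that enough mass survives.

Our attack uses a variant of the Boneh–Shaw fingerprinting code [24]. Such codes were brought to DP lower bounds in [25]. Rare records that encode the answer also appear in [19]. Here the attackers cannot delete these records, so they instead hide a key that is needed to use them privately.

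## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. All sets and maps that occur are assumed measurable.

### 3.1 Federated Estimation

A *record* $x_i\in\mathcal X$ is everything that client $i$ holds. Honest records are i.i.d. from a population $P$ in a known family $\mathcal P$. A record may be a whole local dataset drawn from a client-specific distribution, so the model allows heterogeneous clients.

A *task* specifies a metric space $(\mathcal Y,\operatorname{dist})$ and a target $\theta(P)\in\mathcal Y$. A *protocol* is a randomized map from $X=(x_1,\dots,x_n)$ to $\mathcal Y\cup\{\bot\}$. The *error* of an output $y$ is $\operatorname{dist}(y,\theta(P))$, and the abort symbol $\bot$ counts as a failure.

### 3.2 Differential Privacy

**Definition 1.** A protocol $M$ is $(\varepsilon,\delta)$-DP if
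$$\Pr[M(X)\in E]\le e^\varepsilon\Pr[M(X')\in E]+\delta$$
for every event $E$ and all inputs $X,X'$ that differ in one record.

We use post-processing, additive composition, and the following standard facts [26].

1. *Group privacy.* If $X$ and $X'$ differ in $g$ records, then $\Pr[M(X)\in E]\le e^{g\varepsilon}(\Pr[M(X')\in E]+g\delta)$.
2. *Laplace mechanism.* Adding independent $\mathrm{Lap}(4)$ noise to the entries of a vector of $\ell_1$ sensitivity $2$ is $(\frac12,0)$-DP.
3. *Stable histogram.* Let each client contribute at most one item. Adding $\mathrm{Lap}(4)$ noise to every nonzero count, and releasing the items whose noisy count exceeds $1+4\ln(2/\delta)$, is $(\frac12,\delta)$-DP.

### 3.3 Concentration

By Hoeffding's inequalities [27], an average of $h$ independent $[0,1]$-valued variables deviates from its mean by $\xi$ in a given direction with probability at most $e^{-2h\xi^2}$. The same holds for sampling without replacement. For a U-statistic of order $m$ with kernel in $[0,1]$, it holds with $\lfloor h/m\rfloor$ in place of $h$.

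For a binomial variable $Y$ with $\mathbb EY\le a$, we also use the Chernoff bounds
$$\Pr[Y\ge2a]\le e^{-a/3},\qquad \Pr[Y\ge z]\le2^{-z}\ \ (z\ge6a),\qquad \Pr[Y\le(1-\xi)\mathbb EY]\le e^{-\xi^2\mathbb EY/2}.$$

## 4. Defending Against Maliciously Curious Clients

### 4.1 Threat Model

**Attackers' Goal.** The attackers want to learn honest records or to make the output inaccurate.

**Attackers' Capability.** An *$f$-attack* is a possibly random set $\mathcal B\subseteq[n]$ with $|\mathcal B|\le f$, together with arbitrary records $(x_i)_{i\in\mathcal B}$. This covers one adversary with $f$ Sybil identities. Honest records cannot be altered or removed.

**Attackers' Knowledge.** The attackers know the protocol and $P$, and they observe the output. They do not see the honest records. Formally, $x_1^\circ,\dots,x_n^\circ$ are i.i.d. from $P$ and independent of the attack, and $x_i=x_i^\circ$ for $i\notin\mathcal B$.

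**Defender's Goal.** The protocol should be DP on all inputs and accurate under every $f$-attack, for every $P\in\mathcal P$.

**Defender's Capability.** The server is trusted with the records and has unlimited computation.

### 4.2 Quantifying the Cost of Combined Defenses

We assume that each defense works on its own.

**Assumption 1.** An algorithm $A$ on $m$ clients is $(1,\frac1{10m})$-DP. For every $P\in\mathcal P$, with no attack, its error is at most $\alpha$ with probability at least $0.9$.

**Assumption 2.** An algorithm $R$ on $m'$ clients has error at most $\alpha$ with probability at least $0.9$, for every $P\in\mathcal P$ and every $\lfloor\eta m'\rfloor$-attack, where $0<\eta<1$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\bar m=\max\{m,m'\}$. Let $\varepsilon>0$, $\delta,\beta\in(0,\frac12]$, $f\le\eta n/40$, and*
$$n\ \ge\ C\bar m\left(\sqrt{\frac f\varepsilon}+\frac1\varepsilon\ln\frac1{\delta\beta}+\ln\frac1\beta\right).\tag{1}$$
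*Then there is an $(\varepsilon,\delta)$-DP protocol on $n$ clients whose error is at most $3\alpha$ with probability at least $1-\beta$, for every $P\in\mathcal P$ and every $f$-attack.*

*Proof.* See Appendix A. □

When models are judged by a bounded loss, no robust algorithm is needed. For $\ell:\mathcal Y\times\mathcal X\to[0,1]$, let $\operatorname{risk}(y)=\mathbb E_{x\sim P}\,\ell(y,x)$.

**Theorem 2.** *Let $A$ be a $(1,\frac1{10m})$-DP algorithm on $m$ clients. Suppose that for every $P\in\mathcal P$, with no attack, its risk is at most a known value $r$ with probability at least $0.9$. Let $\varepsilon>0$, $\delta,\beta\in(0,\frac12]$, and $f\le n/8$, and assume (1) with $\bar m=m$. Then there is an $(\varepsilon,\delta)$-DP protocol on $n$ clients that, for every $P\in\mathcal P$ and every $f$-attack, outputs with probability at least $1-\beta$ a model $y$ with*
$$\operatorname{risk}(y)\le r+C\left(\frac fn+\sqrt{\frac\Lambda n}+\frac\Lambda{\varepsilon n}\right),\qquad\Lambda=\frac{fm}n+\ln\frac1\beta .$$
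*For $\varepsilon\le1$, this bound is $r+O(f/n+1/\sqrt m)$.*

*Proof.* See Appendix A. □

We next turn to learning a class $\mathcal C$ of distributions in total variation. Ben-David et al. [19] prove that every learnable class has a constant $c_1\ge1$ with the following property. For each $\alpha>0$, some learner using $m'$ samples from $(1-\eta)P+\eta P'$ estimates $P$ within $c_1\eta+\alpha$ with probability at least $0.9$. This holds for all $P\in\mathcal C$, all $\eta$, and all $P'$.

**Corollary 1.** *Suppose that for every $\alpha\in(0,1)$, the class $\mathcal C$ has a learner satisfying Assumption 1 for some $m$. Fix $\alpha$, take $c_1$ and $m'$ as above, and let $\bar m=\max\{m,m'\}$ and $I=1+\lceil\log_2(1/\alpha)\rceil$. For $0<\varepsilon\le1$ and $\delta,\beta\in(0,\frac12]$, there is an $(\varepsilon,\delta)$-DP learner that uses*
$$O\!\left(\frac I\varepsilon\Big(\bar m^2+\bar m\ln\frac I{\delta\beta}\Big)\right)$$
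*samples from $(1-\eta)P+\eta P'$, does not know $\eta$, and estimates $P\in\mathcal C$ within $18(c_1\eta+\alpha)$ with probability at least $1-\beta$.*

*Proof.* See Appendix A. □

Thus approximate-DP learnability implies additively robust approximate-DP learnability, in the usual regime where $\delta$ is small compared with the inverse sample size. Without such a convention, subsampling makes every learner private.

**Remark 1.** (Impact of the number of attackers.) At constant $\varepsilon$, a fraction $\eta_0\le\eta/40$ of attackers costs $O(\eta_0\bar m^2)$ clients. A fraction of order $1/\bar m$ is therefore absorbed by the other terms of (1), while a constant fraction squares the cost.

**Remark 2.** (Impact of the model.) Theorem 2 assumes no convexity, smoothness, or bound on the dimension. The algorithm $A$ may be an entire client-level private training run of a neural network.

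**Remark 3.** (Omniscient attackers.) For countable $\mathcal X$, Theorem 1 also holds when the attackers' records depend on the honest records, provided that $R$ tolerates such attacks. The set $\mathcal B$ must still be independent of the honest records. See Appendix A.

### 4.3 Realization of the Defense

The first $N=\lceil n/2\rceil$ clients act as *proposers*, and the others act as *validators*. Set
$$\lambda=\varepsilon/4,\qquad L=\lfloor n/(50m)\rfloor .$$

**Proposal.** Let $T$ be a uniformly random ordered tuple of $m$ distinct proposers. Write $A(y\mid x_T)$ for the output density of $A$ on their records. Densities are taken with respect to any finite measure that dominates the finitely many laws involved. The protocol does not depend on this choice. For $\mathcal U\subseteq[N]$ and $0\le j\le L$, define
$$q_X(y;\mathcal U)=\mathbb E_T\big[A(y\mid x_T)\,\mathbf 1\{T\cap\mathcal U=\emptyset\}\big],\qquad p_j(y;X)=\min_{|\mathcal U|\le j}q_X(y;\mathcal U).$$
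Thus $p_j(y;X)$ is the support that $y$ retains after the worst $j$ clients *for that $y$* are deleted. It is nonincreasing in $j$, and $p_0$ is a probability density.

**Validation.** The validators supply a penalty $v_X(y)\ge0$ that changes by at most $1$ when one record changes. For Theorem 1, run $R$ independently on $K=\lfloor(n-N)/m'\rfloor$ disjoint blocks of validators to obtain $R_1,\dots,R_K$, and set
$$v_X(y)=\big(0.6K-|\{k:\operatorname{dist}(y,R_k)\le2\alpha\}|\big)_+ .\tag{2}$$
For Theorem 2, take $\sigma=C_1(\sqrt{n\Lambda}+\Lambda/\varepsilon)$ with a large absolute constant $C_1$, and set
$$v_X(y)=\Big(\sum_{i>N}\ell(y,x_i)-(n-N)r-f-\sigma\Big)_+ .\tag{3}$$

**Selection.** Sample the output in proportion to the measure $W_X$ with the following density on $\mathcal Y$ and mass at $\bot$:
$$W_X(y)=e^{-\lambda v_X(y)}\sum_{j=0}^Le^{\lambda j}p_j(y;X),\qquad W_X(\bot)=\frac2\delta .\tag{4}$$

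The square root arises from two competing exponents. A random tuple avoids all attackers with probability $e^{-O(fm/n)}$. Because $A$ is private, its outputs on such tuples survive about $n/m$ deletions, which earns them a bonus of $e^{\Omega(\varepsilon n/m)}$. The bonus wins once $\varepsilon n/m\gg fm/n$.

## 5. Reconstruction Attacks on Every Robust Protocol

### 5.1 Quantifying Unavoidable Leakage

In this section, outputs are binary vectors and the error is the normalized Hamming distance. A protocol on $n$ clients is *$f$-robust* if its error is at most $1/8$ with probability at least $2/3$, for every $P\in\mathcal P$ and every $f$-attack. Fix $\alpha\in(0,\frac1{24}]$ and integers $2\le m\le n$ and $f\le n/2$.

**Theorem 3.** *Let $t\ge1$ and $b\ge3\log_2n$ be integers with*
$$tb\ \le\ c\,\frac{fm^2}{n^2\ln^2n}.$$
*There is a task on finite record and output spaces that satisfies Assumptions 1 and 2, with $m'=m$ and $\eta=\alpha/8$, and has the following property. For every $f$-robust protocol, there are a population $P\in\mathcal P$, an $f$-attack, and a decoder that sees only $P$ and the output, such that with probability at least $0.6$:*

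- *the decoder returns at least $t/2$ distinct records, and*
- *each returned record is the entire record of an honest client.*

*Every record that the decoder can return has probability at most $2^{-b}$ under $P$.*

**Theorem 4.** *Let $\varepsilon>0$, $\delta\le n^{-15}$, and*
$$m\max\{1,1/\varepsilon\}\ \le\ n\ \le\ \frac{c\,m\sqrt{f/\varepsilon}}{\ln^{3/2}n}.$$
*There is a task satisfying Assumptions 1 and 2, with $m'=m$ and $\eta=\alpha/8$, for which no $f$-robust protocol on $n$ clients is $(\varepsilon,\delta)$-DP.*

*Proofs.* See Appendix B. □

**Remark 4.** (Scope of the attack.) Without the output, $t$ guesses would hit an honest record of this kind with probability at most $tn2^{-b}$. The attackers only poison their data and then follow the protocol. Both theorems therefore cover interactive training, stateful aggregation, and secure computation.

**Remark 5.** (Impact of poisoning.) A passive listener need not learn anything. Run the algorithms $A$ and $R$ of Lemma 5 on $m$ and $n$ clients, respectively. Output the result of $A$ if it is within $2\alpha$ of the result of $R$, and output the latter otherwise. This protocol is $f$-robust for $f\le\alpha n/8$. With no attack, its output equals a fixed function of $P$ with probability at least $1-2/n$. Under poisoning, Theorem 3 applies to it.

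**Remark 6.** (Bounded losses.) The lower bounds also apply to Theorem 2. In the task below, let the loss on an ordinary record be the distance between its codeword and the corresponding block of $y$. Let the loss be zero on other records. The private algorithm then has risk at most $\alpha$, while risk at most $1/20$ implies error at most $1/10+\alpha/2\le1/8$.

**Remark 7.** (Size of the task.) The task is designed for the lower bound. For fixed $\alpha$, the records and outputs in Theorem 3 have length $\exp(O(b(n/m)\ln n))$. This is quasi-polynomial when $n=O(m)$ and $b=O(\log n)$.

### 5.2 Realization of the Attack

In our task, every accurate vector that a client holds carries a fingerprint. One such vector is common to a small class of clients and is safe to release. A key spread across the population identifies that vector, and the attackers hide the key.

The construction takes integers $t,D\ge1$ and $b\ge3\log_2n$ satisfying
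$$tbD\ln n\le c_0\,fm/n,\tag{5}$$
where $c_0$ is a small absolute constant. In particular, $t\ln n\le c_0m$ and $f\ge(\ln n)/c_0$, so $n$ is large.

**Secrets and keys.** Let $\mathbb F$ be the field of size $2^{2b}$, and fix a set $\mathcal Z\subset\mathbb F$ of $2^b$ *secrets*. The set $\mathcal S$ of *keys* consists of the polynomials over $\mathbb F$ of degree less than $D$, each written with $2bD$ bits. Identify the disjoint union of $\mathcal Z$ and $\mathcal S$ with $[J]$.

**Codes.** Let
$$w=\lceil32J^2\ln(4Jn^3)\rceil,\qquad w_0=\lceil Jw/\alpha\rceil,\qquad d=2w_0+(J-1)w .$$
A *code* assigns a type in $\{0,\dots,J\}$ to each of $d$ coordinates. Types $0$ and $J$ occur $w_0$ times each, and every other type occurs $w$ times. For $j\in[J]$, the codeword $\mathbf c_j\in\{0,1\}^d$ indicates the coordinates of type at least $j$. All codewords agree on types $0$ and $J$, which cover at least a $1-\alpha/2$ fraction of the coordinates.

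For $\mathbf y\in\{0,1\}^d$, let $\phi_j$ be its average over the coordinates of type $j$. Define $\operatorname{Trace}(\mathbf y)$ as the smallest $j$ with $\phi_j-\phi_{j-1}\ge1/(4J)$, or as $\bot$ if there is none.

**Populations.** A population is specified by a distribution $\nu$ on $\mathcal Z$ and, for each *group* $g\in[t]$, a code $(\mathbf c_j^g)_j$ and a key $s_g$. Its target is $\theta(P)=(\mathbf c^1_J,\dots,\mathbf c^t_J)$. Set
$$\gamma=\frac f{2n}\le\frac14,\qquad\rho=\frac{200\,t\ln n}m\le\frac14 .$$
An honest client draws a uniform group $g$ and holds one of three kinds of record.

| Kind | Probability | Content besides $g$ |
|---|---|---|
| Key | $\gamma$ | A uniform position in $[2bD]$ and the bit of $s_g$ at that position |
| Table | $\rho$ | A secret $z\sim\nu$, the value $s_g(z)$, and all pairs $(s,\mathbf c_s^g)$ with $s\in\mathcal S$ and $s(z)=s_g(z)$ |
| Ordinary | $1-\gamma-\rho$ | A uniform secret $z\in\mathcal Z$ and the codeword $\mathbf c_z^g$ |

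The space $\mathcal X$ contains all records of these formats, with arbitrary content.

**Poisoning.** Each client joins $\mathcal B$ independently with probability $\gamma/(1+\gamma)$. Each attacker submits a key record with a uniform group, a uniform position, and the *wrong* bit. If $|\mathcal B|>f$, the attack is called off.

**Decoding.** Given the output $(\mathbf y^1,\dots,\mathbf y^t)$, trace each $\mathbf y^g$ with the code of group $g$.

- If the result is a secret $z$, return the ordinary record of $(g,z)$.
- If the result is a key $s$, find the first $z\in\mathcal Z$ with $s(z)=s_g(z)$, if there is one, and return the table record of $(g,z)$.

The decoder returns nothing on $\bot$. Neither the poisoning nor the decoding uses $\nu$.

## 6. Conclusion

With a trusted server and i.i.d. honest clients, a private solution and a robust solution to a metric estimation task can always be combined. Tolerating $f$ attackers multiplies the number of clients by about $\sqrt f$. Some tasks require this factor, and with substantially fewer clients, every robust protocol for those tasks discloses honest records under poisoning. The conflict observed in [4] can therefore be inherent, but its cost is at most quadratic.

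Two questions remain. One is to identify the tasks on which the combination can be computed efficiently. The other is whether the overhead is smaller for Euclidean tasks of polynomial dimension, or when the private algorithm satisfies concentrated DP.

## Appendix A. Proofs for the Defense

We first prove privacy, which needs no assumption on $A$ or $R$.

**Lemma 1.** *The protocol (4) is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $X$ and $X'$ differ at client $i$. For penalty (2), couple the two executions so that the outputs $R_k$ agree on all unchanged blocks, and condition on all these outputs. For either penalty, $|v_X-v_{X'}|\le1$.

If $i$ is a proposer, then for every $\mathcal U$,
$$q_X(y;\mathcal U\cup\{i\})=q_{X'}(y;\mathcal U\cup\{i\})\le q_{X'}(y;\mathcal U).$$
Hence $p_j(y;X)\le p_{j-1}(y;X')$ for $j\ge1$. If $i$ is a validator, the same inequality follows from monotonicity in $j$. Separating the term $j=0$ in (4) gives
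$$W_X(y)\le p_0(y;X)+e^{2\lambda}W_{X'}(y).$$
Therefore $W_X(E)\le1+e^{2\lambda}W_{X'}(E)$ for every $E\subseteq\mathcal Y\cup\{\bot\}$, and the same holds with $X$ and $X'$ exchanged.

Let $Z,Z'\ge2/\delta$ be the two total masses. Then $Z'/Z\le e^{2\lambda}(1+\delta/2)$. Writing $p'=W_{X'}(E)/Z'$, we obtain
$$\frac{W_X(E)}Z\le\frac\delta2+e^{2\lambda}\frac{Z'}Z\,p'\le\frac\delta2+\Big(1+\frac\delta2\Big)e^\varepsilon p'.$$
If $e^\varepsilon p'\le1$, the right side is at most $e^\varepsilon p'+\delta$. Otherwise the DP inequality is trivial. Averaging over the coupling finishes the proof. □

For accuracy, assume $n\ge100m$ and $|\mathcal B|\le f\le n/8$. Both theorems guarantee these conditions. Let $\mathcal H$ be the set of honest proposers, let $h=|\mathcal H|\ge n/4$, and define
$$\mu(y)=\mathbb E_T[A(y\mid x_T)\mid T\subseteq\mathcal H].$$
We also write $\mu$ for the corresponding probability measure. The next lemma is the only place where the privacy of $A$ is used.

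**Lemma 2.** *For any records and any $G\subseteq\mathcal Y$ with $\mu(G)\ge\frac12$,*
$$\int_Gp_L(y;X)\ \ge\ \tfrac14e^{-8fm/n}.$$

*Proof.* For $i\in\mathcal H$, let $\mu_i(y)=\mathbb E_T[A(y\mid x_T)\mid T\subseteq\mathcal H,\ i\in T]$. Draw a uniform tuple from $\mathcal H$. If it misses $i$, overwrite a uniformly chosen position with $i$. By symmetry, the result is uniform among the tuples in $\mathcal H$ that contain $i$, and it differs from the original in at most one position. Hence $\mu_i(E)\le e\,\mu(E)+\frac1{10m}$ for every $E$, that is,
$$\int(\mu_i-e\mu)_+\le\frac1{10m}.\tag{6}$$

Let $\pi=\Pr[T\subseteq\mathcal H]$. For every $y$ and every $|\mathcal U|\le L$,
$$
\begin{aligned}
q_X(y;\mathcal U)&\overset{①}{\ge}\pi\Big[\mu(y)-\frac mh\sum_{i\in\mathcal U\cap\mathcal H}\mu_i(y)\Big]\\
&\overset{②}{\ge}\pi\Big[\frac34\mu(y)-\frac mh\sum_{i\in\mathcal H}\big(\mu_i(y)-e\mu(y)\big)_+\Big].
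\end{aligned}
$$
Step ① keeps only honest tuples and uses $\mathbf 1\{T\cap\mathcal U=\emptyset\}\ge1-\sum_{i\in\mathcal U}\mathbf 1\{i\in T\}$. Step ② uses $eLm/h\le4e/50<1/4$.

The last expression does not depend on $\mathcal U$, so it is a lower bound on $p_L(y;X)$. Integrating over $G$ and applying (6) gives $\int_Gp_L\ge\pi(\frac38-\frac1{10})\ge\pi/4$. Finally,
$$\pi=\prod_{j=0}^{m-1}\Big(1-\frac{N-h}{N-j}\Big)\ge\Big(1-\frac{4f}n\Big)^m\ge e^{-8fm/n}.\qquad\square$$

**Lemma 3.** *Fix the records and the penalty. If $v_X$ vanishes on a set $G$ with $\mu(G)\ge\frac12$, then for every $F\subseteq\mathcal Y$, the output lies in $F\cup\{\bot\}$ with probability at most*
$$4e^{8fm/n}\Big(\frac2\delta e^{-\lambda L}+\int_Fp_0\,e^{-\lambda v_X}\Big).$$

*Proof.* Let $\Gamma=\sum_{j=0}^Le^{\lambda j}\ge e^{\lambda L}$. Since $p_j\ge p_L$, Lemma 2 shows that the total mass is at least $\frac14\Gamma e^{-8fm/n}$. Since $p_j\le p_0$, the mass of $F\cup\{\bot\}$ is at most $2/\delta+\Gamma\int_Fp_0e^{-\lambda v_X}$. Divide the second bound by the first. □

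Two observations are common to both theorems. First, let $G$ be a fixed set that contains the output of $A$ with probability at least $0.9$ when there is no attack. Given $\mathcal B$, the quantity $\mu(G)$ is a U-statistic of order $m$ in $h$ i.i.d. records, with mean at least $0.9$. Thus
$$\Pr[\mu(G)<0.8]\le e^{-0.02\lfloor h/m\rfloor}\le e^{-cn/m}.\tag{7}$$
Second, with $\Phi=\varepsilon n/\bar m$, condition (1) gives
$$\Phi\ge C\max\Big\{\frac{fm}n,\ \ln\frac1{\delta\beta}\Big\},\qquad\frac n{\bar m}\ge C\ln\frac1\beta,\qquad\lambda L\ge\frac\Phi{400}.\tag{8}$$

**Proof of Theorem 1.** Privacy follows from Lemma 1. For accuracy, condition on the attack and note that $K\ge n/(4m')$. At most $f/(\eta m')\le K/10$ blocks contain more than $\eta m'$ attackers. Each remaining block independently has error at most $\alpha$ with probability at least $0.9$. The expected number of accurate blocks is therefore at least $0.81K$. At least $0.6K$ blocks are accurate except with probability $e^{-cn/m'}$.

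On this event, the triangle inequality has two consequences. The penalty (2) vanishes on the set $G$ of outputs with error at most $\alpha$. It is at least $0.2K$ on the set $F$ of outputs with error above $3\alpha$.

Since $0.2\lambda K\ge\Phi/80$, Lemma 3 and (7) bound the failure probability by
$$2e^{-cn/\bar m}+4e^{8fm/n}\Big(\frac2\delta+1\Big)e^{-\Phi/400}.$$
By (8), this is at most $\beta$ when $C$ is large enough. □

For Remark 3, condition only on $\mathcal B$. For a block with at most $\eta m'$ attackers, let $u_k$ be the infimum, over their records, of the success probability of $R$ given the honest records of the block. The variables $u_k$ are independent, and $\mathbb Eu_k\ge0.9$. Given all records, the blocks succeed independently with probabilities at least $u_k$. The number of accurate blocks thus dominates a sum of independent Bernoulli variables with means $\mathbb Eu_k$. Lemmas 2 and 3 and the bound (7) allow arbitrary attacker records, so the rest of the proof is unchanged.

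**Proof of Theorem 2.** Privacy again follows from Lemma 1. Let
$$G=\{y:\operatorname{risk}(y)\le r\},\qquad F=\Big\{y:\operatorname{risk}(y)>r+\frac{2f+3\sigma}{n-N}\Big\},\qquad\kappa=e^{-2\sigma^2/n}.$$
Condition on the attack and on the proposers' records. This fixes $\mu$ and $p_0$. For each $y$, the sum in (3) is within $f$ of $\sum_{i>N}\ell(y,x_i^\circ)$. Hoeffding's inequality therefore gives
$$\Pr[v_X(y)>0]\le\kappa\quad(y\in G),\qquad\Pr[v_X(y)<\sigma]\le\kappa\quad(y\in F).$$
By Fubini's theorem,
$$\mathbb E\,\mu(G\cap\{v_X>0\})\le\kappa,\qquad\mathbb E\int_Fp_0e^{-\lambda v_X}\le\kappa+e^{-\lambda\sigma}.$$

Markov's inequality and (7) show that $\mu(G\cap\{v_X=0\})\ge\frac12$ except with probability $e^{-cn/m}+4\kappa$. Applying Lemma 3 to this set bounds the failure probability by
$$e^{-cn/m}+4\kappa+4e^{8fm/n}\Big(\frac2\delta e^{-\lambda L}+\kappa+e^{-\lambda\sigma}\Big).$$
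Here $\kappa\le e^{-2C_1^2\Lambda}$ and $e^{-\lambda\sigma}\le e^{-C_1\Lambda/4}$. Together with (8), this makes the bound at most $\beta$ for large $C_1$ and $C$.

The stated risk bound follows from $n-N\ge n/3$. For $\varepsilon\le1$, (8) gives $\Lambda/n\le\Lambda/(\varepsilon n)\le1/m$, which yields the simplified form. □

**Proof of Corollary 1.** The class is learnable with any confidence: repeat the given learner and select an output that is close to a majority of the outputs. The quoted result of [19] therefore provides a robust learner $R$.

Put $\alpha^*=c_1\eta+\alpha$. We may assume $\eta\le1/16$ and $\alpha^*\le1$, since the claim is otherwise trivial. Let $\mathcal B$ index the samples drawn from $P'$, and set $f=\lfloor n/8\rfloor$. Then $|\mathcal B|\le f$ except with probability $e^{-n/48}$.

For $0\le i<I$, run (4) with penalty (2), replacing $\alpha$ by $\alpha_i=2^i\alpha$ and $(\varepsilon,\delta,\beta)$ by $(\varepsilon/I,\delta/I,\beta/(2I))$. Call the output $y_i$. The stated sample size satisfies (1) for these parameters, and the runs together are $(\varepsilon,\delta)$-DP.

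The validator blocks are i.i.d. samples from the mixture. Each $R_k$ therefore independently has error at most $\alpha^*$ with probability at least $0.9$. This replaces the first paragraph of the proof of Theorem 1. The rest of that proof shows that, with probability at least $1-\beta$, every $y_i$ with $\alpha_i\ge\alpha^*$ has error at most $3\alpha_i$.

We finish with Lepski's selection rule. Output $y_i$ for the smallest $i$ such that, for all $j\ge i$, we have $y_j\ne\bot$ and $\operatorname{dist}(y_i,y_j)\le6\alpha_j$. If there is no such $i$, output any fixed distribution. On the event above, the smallest $i^*$ with $\alpha_{i^*}\ge\alpha^*$ passes the test. The selected output therefore has error at most $6\alpha_{i^*}+3\alpha_{i^*}\le18\alpha^*$. □

## Appendix B. Proofs for the Attack

Lemmas 4–6 concern the construction of Section 5.2 under condition (5).

**Lemma 4.** *(a) If $\operatorname{dist}(\mathbf y,\mathbf c_J)\le\frac14$, then $\operatorname{Trace}(\mathbf y)\ne\bot$.*

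*(b) Fix $\mathcal K\subseteq[J]$ and draw the code uniformly. If $\mathbf y$ is computed from $(\mathbf c_j)_{j\in\mathcal K}$ and independent randomness, then $\Pr[\operatorname{Trace}(\mathbf y)\notin\mathcal K\cup\{\bot\}]\le n^{-3}$.*

*Proof.* (a) Counting errors on types $0$ and $J$ gives $w_0\phi_0+w_0(1-\phi_J)\le d/4\le3w_0/4$. Hence $\phi_J-\phi_0\ge1/4$, and one of the $J$ increments is at least $1/(4J)$.

(b) Fix $j\notin\mathcal K$. Condition on the independent randomness and on the code with types $j-1$ and $j$ merged. This determines every codeword other than $\mathbf c_j$, and hence determines $\mathbf y$. Each of the two types is a uniformly random subset, of size at least $w$, of the merged class.

By Hoeffding's inequality, $\phi_{j-1}$ and $\phi_j$ both differ from the merged average by less than $1/(8J)$, except with probability $4e^{-w/(32J^2)}\le1/(Jn^3)$. When they do, $j$ is not traced. A union bound over $j$ finishes the proof. □

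**Lemma 5.** *For every population, the following hold.*

*(a) A $(1,\frac1{10m})$-DP algorithm $A$ on $m$ honest clients outputs $(\mathbf c^g_{s_g})_{g\in[t]}$ with probability at least $1-1/n$. This output has error at most $\alpha/2$.*

*(b) For every $n'\ge m$, an algorithm $R$ on $n'$ clients has error at most $\alpha$ with probability at least $1-1/n$, against at most $\alpha n'/8$ attackers. This holds even if their records depend on the honest records.*

*Proof.* (a) For each group and key position, compute the number of reported ones minus the number of reported zeros, add $\mathrm{Lap}(4)$ noise, and take the sign. This yields keys $\hat s_g$ and is $(\frac12,0)$-DP.

Next, each table record of group $g$ that has an entry for $\hat s_g$ contributes the item consisting of $g$ and that codeword. Run the stable histogram with $\delta=\frac1{10m}$. For each group, output the lexicographically first released vector, or zero if there is none. By composition, the algorithm is $(1,\frac1{10m})$-DP.

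There are $2tbD\le n$ pairs of a group and a position. By (5), each receives $m\gamma/(2tbD)\ge200\ln n$ key records in expectation. Each group receives $m\rho/t=200\ln n$ table records in expectation. Each of these counts is at least $100\ln n$ except with probability $n^{-25}$. Each noise variable has magnitude at most $40\ln n$ except with probability $n^{-10}$.

Outside these events, all keys are recovered. Every table record of group $g$ then contributes $(g,\mathbf c^g_{s_g})$. This item is released because $60\ln n>1+4\ln(20m)$.

(b) In each group, take the coordinate-wise majority of the vectors in the ordinary records. A group has at least $3n'/(8t)$ honest ordinary records in expectation. Except with probability $te^{-n'/(48t)}\le1/n$, every group has at least $n'/(4t)$ of them.

At most $\alpha t/2$ groups contain $n'/(4t)$ or more attacker records. In every other group, the majority is correct on types $0$ and $J$. The error is thus at most $\alpha/2+\alpha/2$. □

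Lemma 5 verifies Assumptions 1 and 2. To analyze the attack, call it *untruncated* if it is carried out even when $|\mathcal B|>f$. Let $\mathcal E$ be the event that, under the untruncated attack, the table records of each group contain fewer than $D$ distinct secrets.

**Lemma 6.** *Fix $\nu$ and an $f$-robust protocol. Draw all codes and keys independently and uniformly. Under the attack of Section 5.2, with probability at least $\frac23-4n^{-2}-\Pr[\mathcal E^c]$, the decoder returns at least $t/2$ distinct records, all of which belong to honest clients.*

*Proof.* Since $\mathbb E|\mathcal B|\le f/2$, the attack and its untruncated version differ with probability at most $e^{-f/6}\le n^{-2}$. We analyze the untruncated version. Under it, the error is at most $1/8$ with probability at least $\frac23-n^{-2}$.

*The key records carry no information about the keys.* A client is an attacker with probability $\gamma/(1+\gamma)$, and an honest key holder with the same probability. Condition on the codes, the keys, and the kinds, groups, positions, and secrets of all submitted records. Each key record is then independently wrong with probability $1/2$. The submitted bits are therefore uniform and independent of everything we conditioned on.

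Let $\Omega$ consist of all submitted records with their codewords erased. Given $\Omega$, the codes and keys remain mutually independent, and the codes remain uniform. Each $s_g$ is uniform among the keys consistent with the values $s_g(z)$ in the table records of group $g$.

*Tracing finds an index that an honest client holds.* Let $\mathcal K_g$ be the set of indices of the codewords that occur in the records of group $g$. It is determined by $\Omega$, and all these codewords come from honest clients. The protocol sees the code of group $g$ only through $(\mathbf c^g_j)_{j\in\mathcal K_g}$. By Lemma 4(b), the traced index $j_g$ lies in $\mathcal K_g\cup\{\bot\}$ except with probability $n^{-3}$.

*The index identifies a record.* If $j_g\in\mathcal K_g$ is a secret, then it belongs to an honest ordinary record, and the decoder returns that record. If $j_g\in\mathcal K_g$ is a key $s$, then $s(z)=s_g(z)$ for the secret $z$ of some honest table record of group $g$. It remains to rule out agreement at any other secret.

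Given $\Omega$, the index $j_g$ depends only on the codes and the protocol's randomness, so it is independent of $s_g$. The values of a uniform key at up to $D$ distinct points are independent and uniform. On $\mathcal E$, the value $s_g(z')$ is therefore conditionally uniform on $\mathbb F$ for each $z'\in\mathcal Z$ that is not a table secret of group $g$. A traced key agrees with $s_g$ at some such $z'$ with probability at most $|\mathcal Z|/|\mathbb F|=2^{-b}\le n^{-3}$.

Take a union bound over the $t\le n$ groups. Except with probability $2n^{-2}+\Pr[\mathcal E^c]$, every group with $j_g\ne\bot$ yields an honest record. If the error is at most $1/8$, then at least $t/2$ groups have error at most $1/4$, and these have $j_g\ne\bot$ by Lemma 4(a). Records from different groups are distinct. Returning to the truncated attack costs another $n^{-2}$. □

**Proof of Theorem 3.** Set $D=\lceil2n\rho/t\rceil=\lceil400(n/m)\ln n\rceil$. The hypothesis implies (5) when $c$ is small, and Lemma 5 gives Assumptions 1 and 2.

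Take $\nu$ uniform. Each group has at most $n\rho/t$ table records in expectation, so $\Pr[\mathcal E^c]\le te^{-n\rho/(3t)}\le n^{-2}$. By Lemma 6, the decoder succeeds with probability at least $\frac23-5n^{-2}\ge0.6$ over the random population. Some fixed population therefore achieves this probability. Every ordinary or table record contains a uniform $b$-bit secret, so it has probability at most $2^{-b}$. □

**Proof of Theorem 4.** Take $t=1$ and $b=\lceil2\varepsilon+14\log_2n\rceil$. Then $e^\varepsilon2^{-b}\le n^{-14}$ and $b\le C\max\{1,\varepsilon\}\ln n$. In each of the two cases below, we suppose that an $f$-robust protocol is $(\varepsilon,\delta)$-DP and derive a contradiction.

*Case $\varepsilon\ge1$.* The upper bound on $n$ implies the hypothesis of Theorem 3. Fix the resulting population and condition on the attack. Replace an honest record $x_i$ by an independent copy. The decoder then returns the original $x_i$ with probability at most $2^{-b}$.

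By DP, it returns $x_i$ in the real execution with probability at most $e^\varepsilon2^{-b}+\delta\le2n^{-14}$. Summing over $i$ contradicts the success probability of $0.6$.

*Case $\varepsilon<1$.* Set $D=\lceil\varepsilon n\rho\rceil+1$. Since $n\ge m/\varepsilon$, we have $D\le400\varepsilon(n/m)\ln n$. The upper bound on $n$ then gives
$$bD\ln n\le C\varepsilon(n/m)\ln^3n\le Cc^2fm/n .$$
Thus (5) holds for small $c$, and Lemma 5 gives Assumptions 1 and 2.

Draw the code and the key uniformly. Independently, draw $z_1,\dots,z_{D-1}$ i.i.d. and uniformly from $\mathcal Z$. Let $\nu$ choose a uniform *slot* $u\in[D-1]$ and return $z_u$. The event $\mathcal E$ now always holds. By Lemma 6, with probability at least $0.6$, the decoded secret $\hat z$ is either the secret of an honest ordinary record or one of the $z_u$.

Resampling the secret of one ordinary record, as in the first case, shows that $\hat z$ equals that secret with probability at most $2n^{-14}$.

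Now fix a slot $u$. The number $n_u$ of honest table records that use it is dominated by a binomial variable with mean $n\rho/(D-1)\le1/\varepsilon$. Hence $n_u\le6(\log_2n)/\varepsilon$ except with probability $n^{-6}$, and in that case $e^{\varepsilon n_u}\le n^9$.

Condition on the code, the key, the attack, and the kinds and slots of all records. These are independent of $z_u$. Replacing $z_u$ by an independent copy changes at most $n_u$ records. It also makes $\hat z$ independent of the original $z_u$, because the decoder does not use $\nu$. Group privacy yields
$$\Pr[\hat z=z_u]\le n^{-6}+n^9(2^{-b}+n\delta)\le3n^{-5}.$$

There are at most $n$ slots and at most $n$ ordinary records. The decoder therefore succeeds with probability at most $3n^{-4}+2n^{-13}<0.6$, a contradiction. □
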